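# THE PRICE OF REPLICABILITY IN LEPSKI'S METHOD

Claude

*Autonomous unpublished manuscript*

When suitably tuned, Lepski's method selects among nested projection estimators with asymptotically no loss of risk. We ask whether an independent repetition of the experiment would select about the same dimension. We show that guaranteeing this costs exactly a factor 2 in risk, and that Lepski's method with new thresholds achieves that factor. If the dimension may hesitate between $k$ values, the exact factor is $1+1/k$. No penalized least squares rule satisfying an oracle inequality offers such a guarantee, for any $k$.

*AMS subject classifications:* Primary 62G05, Secondary 62G20, 62C20.
*Keywords and phrases:* Lepski's method, Mallows' $C_p$, oracle inequality, penalization, replicability.

## 1 Introduction

This paper has three purposes. The first is to build versions of Lepski's method whose selected dimension is concentrated, whatever the signal. The second is to compute the exact price, in risk, that any selection rule must pay for this property. The third is to show that the property separates Lepski's method from penalization.

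We work in the framework of Birgé (2001). One observes

$$dY_\varepsilon(t)=s(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le 1, \tag{1.1}$$

and computes the projection estimators $\hat s_m$ of $s$ on nested linear spaces $S_m$ of dimensions $D_m$. Following Lepskii (1990, 1991), Birgé selects the first index $\hat m$ whose estimator is close to all the later ones. He proves that

$$\mathbb E\big[\|\hat s_{\hat m}-s\|^2\big]\le C\inf_m\mathbb E\big[\|\hat s_m-s\|^2\big]\quad\text{for all } s \text{ and } \varepsilon. \tag{1.2}$$

He also shows that, after a change of Lepski's thresholds, the ratio of the two risks tends to 1 as $\varepsilon\to0$ whenever $s$ lies in no $S_m$. Mallows' $C_p$ has the same properties (Shibata, 1981; Kneip, 1994; Birgé and Massart, 2001), and Birgé regards the two methods as essentially equivalent in this setting.

Birgé introduces his random index as an *estimator* of an optimal index, but judges it only through the risk of $\hat s_{\hat m}$. Does it estimate anything? The least one could ask is that $D_{\hat m}$ be equivalent in probability to some deterministic quantity. Two laboratories studying the same signal would then report about the same dimension.

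Take $D_m=m$ for simplicity. We shall see that no rule has this property together with an asymptotic risk ratio below 2. On the other hand, consider

$$\hat J=\inf\Big\{j\ \Big|\ \|\hat s_m-\hat s_j\|^2\le\varepsilon^2\big[m-j+(j+1)^{1/4}m^{3/4}\big]\ \text{ for all } m>j\Big\}. \tag{1.3}$$

If $r$ denotes the infimum in (1.2), there is a universal constant $c$ such that, for all $s$ and $\varepsilon$,

$$\mathbb E\big[\|\hat s_{\hat J}-s\|^2\big]\le 2r+c\,\varepsilon\sqrt r\qquad\text{and}\qquad \operatorname{Var}\big(\hat J^{1/2}\big)\le c .$$

More generally, suppose that the selected dimension must fall in one of $k$ deterministic intervals of the form $[T,\rho T]$. The best possible risk ratio is then

$$C(k,\rho)=1+\frac1{\rho+\rho^2+\cdots+\rho^k}. \tag{1.4}$$

For wavelet-type families, with $D_m=2^m$, confining the resolution level to $k\ge2$ values costs the factor $1+2^{1-k}$.

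Birgé's efficient rule, and every penalized rule satisfying (1.2), behave very differently. For a generic signal and along a sequence of noise levels, two repetitions disagree by more than any given factor, with probability tending to one.

The instability of model selection is an old concern (Breiman, 1996). The slow convergence of cross-validated smoothing parameters under regularity assumptions is also well known (Hall and Marron, 1987). The work closest to our upper bound is that of Blanchard, Hoffmann and Reiß (2018). In a sequence model of finite dimension $N$, their stopping rule mimics the index at which squared bias and variance are equal, with a remainder of order $\varepsilon^2\sqrt N$. They note that this balanced index loses at most a factor 2. We also use the idea of balancing, but in infinite dimension and with a remainder depending only on the optimal risk. Our lower bound shows that no other consistently estimable index improves on the factor 2.

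Our notion of replicability is a version, up to relative error, of the list replicability of Chase, Moran and Yehudayoff (2023) and Dixon, Pavan, Vander Woude and Vinodchandran (2023). They study classification and the estimation of coin biases. The use of a fixed point theorem to locate a difficult parameter comes from these papers, and the link between list size and probability of agreement comes from the first. This notion differs from that of Impagliazzo, Lei, Pitassi and Sorrell (2022), where the two repetitions share a random seed. To our knowledge, the trade-off between replicability and the constant in an oracle inequality such as (1.2) has not been studied before.

## 2 Preliminary considerations

### 2.1 The framework

Let $(\varphi_i)_{i\ge1}$ be an orthonormal basis of $\mathbb L_2([0,1])$, let $1\le D_1<D_2<\cdots$ be integers, and let $S_m$ be the span of $\varphi_1,\dots,\varphi_{D_m}$. Write $s=\varepsilon\sum_i\theta_i\varphi_i$. Then

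$$\hat s_m=\varepsilon\sum_{i\le D_m}(\theta_i+Z_i)\varphi_i,$$

where the $Z_i$ are i.i.d. $\mathcal N(0,1)$.

A *rule* $\hat m$ is, for each $\varepsilon$, a random index computed from $Y_\varepsilon$. It may use an auxiliary randomization, drawn afresh in each repetition. For fixed $\varepsilon$, its distribution is continuous in $s$ for the total variation distance, because that of $Y_\varepsilon$ is.

We set $\mathcal S=\mathbb L_2([0,1])\setminus\bigcup_mS_m$. A property holds for *generic* $s$ if it holds on a countable intersection of dense open subsets of $\mathbb L_2([0,1])$. By Baire's theorem such a set is dense. Since $\mathcal S$ is itself of this form, we always take generic signals in $\mathcal S$.

### 2.2 Risks, losses and their fluctuations

For $j\le m$ we put

$$B_j^m=\sum_{D_j<i\le D_m}\theta_i^2,\qquad \hat B_j^m=\varepsilon^{-2}\|\hat s_m-\hat s_j\|^2-(D_m-D_j).$$

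Both quantities are additive over adjacent ranges of indices. The normalized loss, risk and optimal risk are

$$L_m=\varepsilon^{-2}\|\hat s_m-s\|^2,\qquad R_m=\mathbb E[L_m]=D_m+B_m^\infty,\qquad R=\min_mR_m\ge1 .$$

For fixed $\varepsilon$, the functions $\sqrt{R_m}$ and $\sqrt R$ are Lipschitz in $s$. For $s\in\mathcal S$, $R\to\infty$ as $\varepsilon\to0$.

Setting $e_m=\big|\sum_{i\le D_m}(Z_i^2-1)\big|+2\big|\sum_{i>D_m}\theta_iZ_i\big|$, one has

$$|L_m-R_m|\le e_m,\qquad |\hat B_j^m-B_j^m|\le e_j+e_m. \tag{2.5}$$

By Lemma 9.2 in the Appendix, for each $\eta\in(0,1/2]$ there is a random variable $\zeta\ge0$ such that

$$e_m\le\eta R_m+\zeta\quad\text{for all } m,\qquad \mathbb E[\zeta]\le 8/\eta. \tag{2.6}$$

The asymptotic risk ratio of a rule at $s\in\mathcal S$ is

$$Q(\hat m,s)=\limsup_{\varepsilon\to0}\ \mathbb E[L_{\hat m}]/R .$$

Taking $\eta=R^{-1/2}/4$ in (2.6) shows that $L_{\hat m}$ may be replaced by $R_{\hat m}$ in this definition. It also shows that, for any constant $C$, the statements $L_{\hat m}/R\le C+o_P(1)$ and $R_{\hat m}/R\le C+o_P(1)$ are equivalent.

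### 2.3 Replicable rules

**Definition 2.1** *Let $k\ge1$ be an integer and $\rho\ge1$. A rule $\hat m$ is $(k,\rho)$-replicable at $s$ if there are positive numbers $T_1,\dots,T_k$, depending only on $s$ and $\varepsilon$, such that for every $\tau>1$,*

$$\mathbb P\Big[D_{\hat m}\in\bigcup_{i=1}^k\,[T_i/\tau,\ \tau\rho T_i]\Big]\longrightarrow1\quad\text{as }\varepsilon\to0 .$$

*It is $k$-valued at $s$ if, with probability tending to one, $\hat m$ belongs to a set of $k$ indices depending only on $s$ and $\varepsilon$.*

The case $k=\rho=1$ means that $D_{\hat m}/T_1\to1$ in probability.

If $\hat m'$ is the index selected in an independent repetition, we also set

$$A_\rho(\hat m,s)=\liminf_{\varepsilon\to0}\ \mathbb P\big[\rho^{-1}\le D_{\hat m}/D_{\hat m'}\le\rho\big].$$

By the Cauchy–Schwarz inequality, a $(k,\rho)$-replicable rule satisfies $A_{\rho'}\ge1/k$ for all $\rho'>\rho$.

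### 2.4 Some heuristics

Let $D_m=m$ and let $s$ have a single nonzero coefficient, with $\theta_D^2=B$ and $D$ large. Then $R_m=m+B$ for $m<D$, and $R_D=D$. As $B$ grows, a reasonable rule must move from small dimensions to $D$. If its distribution stays concentrated, it cannot jump. It must therefore visit the indices just below $D$, where the risk is about $D+B\ge2\min(B,D)$. This explains the factor 2.

Now write a Lepski-type rule as the first $j$ such that $\hat B_j^m\le h(D_j,D_m)$ for all $m>j$. Mallows' $C_p$ corresponds to $h=D_m-D_j$, and so does Birgé's efficient rule to first order. This function decreases with $D_j$. In our example, once the first index is rejected, so are all those below $D$, and the rule jumps.

Lepski's original threshold $K\varepsilon^2D_m$ corresponds to $h=D_j+(K-1)D_m$. This function increases with $D_j$, so the rule slides. However, $\hat B_j^m$ has fluctuations of order $\sqrt{D_m}$, which may be much larger than $D_j$. We need a threshold for which a small relative change of $D_j$ outweighs these fluctuations for all $m$. This is the role of the term $D_j^{1/4}D_m^{3/4}$.

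## 3 Construction and concentration of our estimator

For real $t\ge D_1$, let $m(t)$ be the largest $m$ such that $D_m\le t$. Given $k$ and $\rho$, set

$$\delta=\frac1{\rho+\cdots+\rho^k},\qquad a_0=0,\quad a_{i+1}=\rho a_i+\delta,\qquad \kappa_i=\frac{1+\delta}{a_i}-1\quad(1\le i\le k). \tag{3.7}$$

Then $\delta\le1$, $\rho a_k=1$ and $\kappa_1>\cdots>\kappa_k\ge\delta$.

**Definition 3.1** *For $1\le i\le k$ let*

$$h_i(t,D)=\max\big\{\kappa_it,\ \delta\,t^{1/4}D^{3/4}\big\}. \tag{3.8}$$

*The $i$-th test accepts $t\ge D_1$ if*

$$\hat B_{m(t)}^m\le h_i(t,D_m)\quad\text{for all } m>m(t). \tag{3.9}$$

*Let $\hat T_i$ be the infimum of the accepted values, and let*

$$\hat{\mathcal M}=\bigcup_{i=1}^k\big\{m\ \big|\ m(\hat T_i)\le m\le m(\rho\hat T_i)\big\}.$$

*Our rule $\hat m$ is the smallest minimizer of Mallows' criterion $2\varepsilon^2D_m-\|\hat s_m\|^2$ over $\hat{\mathcal M}$.*

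Since $m(\cdot)$ is right-continuous, a finite $\hat T_i$ is itself accepted. Clearly $\hat T_1\le\cdots\le\hat T_k$.

**Remark:** For $k=\rho=1$ there is a single candidate, namely the first $j$ such that $\sup_{m>j}D_m^{-3/4}\hat B_j^m<D_{j+1}^{1/4}$. The terms of this supremum have continuous distributions and tend to zero a.s., so equality has probability zero. When $D_m=m$, the rule is therefore a.s. equal to (1.3).

Let $T_i$ be defined like $\hat T_i$, with $B$ in place of $\hat B$. By monotonicity, this noiseless test accepts exactly the half-line $[T_i,\infty)$. Since $h_i(t,D)\ge\kappa_it$,

$$T_i\le D_m\vee(B_m^\infty/\kappa_i)\quad\text{for every } m,\qquad\text{hence}\qquad T_i\le R/\delta. \tag{3.10}$$

**Proposition 3.1** *For all $s$, $\varepsilon$, $i$ and $x>0$,*

$$\mathbb P\Big[\big|\hat T_i^{1/2}-T_i^{1/2}\big|>x\Big]\le5\exp\big(-\delta^2x^2/192\big). \tag{3.11}$$

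*In particular $\hat T_i<\infty$ a.s., and $\hat m$ is well defined.*

**Proof** We drop the subscript $i$ and put $z=\delta^2x^2/192$. We may assume $z\ge1$. For $t<t'$ and $u=1-(t/t')^{1/4}$, we have

$$h(t,D)\le(1-u)\,h(t',D)\qquad\text{and}\qquad u^2t'\ge\big(\sqrt{t'}-\sqrt t\,\big)^2/4. \tag{3.12}$$

The second inequality follows from $1-w\ge(1-w^2)/2$.

*Upper deviations.* Let $t=(\sqrt T+x)^2$, $j=m(t)$ and $u=1-(T/t)^{1/4}$. For $m>j$,

$$B_j^m\le B_{m(T)}^m\le h(T,D_m)\le(1-u)\,h(t,D_m).$$

If $\hat T>t$, then $t$ is rejected, so $\hat B_j^m-B_j^m>u\,h(t,D_m)$ for some $m>j$.

For $n\ge0$, consider the indices $m$ such that $2^nt<D_m\le2^{n+1}t$. Set $H=h(t,2^nt)\ge\delta t2^{3n/4}$ and $V=2^{n+1}t+4H$. For these indices,

$$H\le h(t,D_m)\le2H\qquad\text{and}\qquad D_m-D_j+2B_j^m\le V.$$

Apply Lemma 9.1 with $\lambda=uH/(4V)\le1/16$. The probability that one of these indices rejects $t$ is at most

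$$\exp(-\lambda uH+2\lambda^2V)=\exp\big(-u^2H^2/(8V)\big).$$

Now $V/H^2\le6\cdot2^{-n/2}/(\delta^2t)$, so by (3.12) this is at most $\exp(-z2^{n/2})$. Since $2^{n/2}\ge1+n/3$, summing over $n$ gives $\mathbb P[\hat T>t]\le4e^{-z}$.

*Lower deviations.* We may assume $\sqrt T-x>\sqrt{D_1}$. Let $t=(\sqrt T-x)^2$, take $t'\in(t,T)$ and set $u=1-(t/t')^{1/4}$. The noiseless test rejects $t'$, so there is a deterministic $m>m(t')$ such that

$$B_{m(t')}^m>H:=h(t',D_m).$$

If $\hat T\le t$, the index $j=m(\hat T)$ satisfies $B_j^m\ge H$ and $\hat B_j^m\le(1-u)H$. With $V=D_m+2H$ and $\lambda=uH/(4V)\le1/8$, it follows that

$$-\lambda(\hat B_j^m-B_j^m)-2\lambda^2(D_m-D_j+2B_j^m)\ge\lambda uH-2\lambda^2V=\frac{u^2H^2}{8V}.$$

Since $D_m>t'$ and $H\ge\delta t'^{1/4}D_m^{3/4}$, we have $V/H^2\le3/(\delta^2t')$. Lemma 9.1, now with $m$ fixed, and (3.12) give

$$\mathbb P[\hat T\le t]\le\exp\big(-\delta^2(\sqrt{t'}-\sqrt t\,)^2/96\big).$$

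Letting $t'\uparrow T$ gives the bound $e^{-2z}$. ∎

## 4 The performance of our estimator

The following bound, like Proposition 3.1, requires no assumption on the sequence $(D_m)$.

**Theorem 4.1** *There is a universal constant $c$ such that, for all $s$ and $\varepsilon$, the rule of Definition 3.1 satisfies*

$$\mathbb E\Big[\big(L_{\hat m}-C(k,\rho)R\big)_+\Big]\le c\,k\,\delta^{-2}\sqrt R. \tag{4.13}$$

*In particular, with $r=\inf_m\mathbb E[\|\hat s_m-s\|^2]$,*

$$\mathbb E\big[\|\hat s_{\hat m}-s\|^2\big]\le C(k,\rho)\,r+c\,k\,\delta^{-2}\varepsilon\sqrt r .$$

Since $r\ge\varepsilon^2$, the rule satisfies (1.2). Moreover, the right-hand side of (3.11) involves neither $s$ nor $\varepsilon$. From a single experiment, one can therefore announce $k$ intervals whose union will contain, with a prescribed probability, the dimension selected in a repetition.

## 5 Proof of Theorem 4.1

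Let $\overline m$ minimize $R_m$, and set

$$x=D_{\overline m},\qquad y=B_{\overline m}^\infty,\qquad t=x+\delta R,\qquad l=m(t),\qquad \Delta=\max_i(\hat T_i-T_i)_+ .$$

Then $x+y=R$, $t+y=(1+\delta)R$, $l\ge\overline m$ and $R_l\le2R$.

### 5.1 One of the candidates is good

We claim that some $j\in\hat{\mathcal M}$ satisfies

$$R_j\le(1+\delta)R+\Delta+e_j+(e_l\vee e_{\overline m}). \tag{5.14}$$

Let $i\in\{0,\dots,k\}$ be the number of values among $\hat T_1,\dots,\hat T_k$ which are at most $x$. There are four cases.

*Case 1: $i\ge1$ and $x\le\rho\hat T_i$.* Then $\overline m\in\hat{\mathcal M}$, and we take $j=\overline m$.

*Case 2: $i<k$ and $\hat T_{i+1}\le t+\Delta$.* Take $j=m(\hat T_{i+1})$. Then $j\ge\overline m$, so $R_j\le t+\Delta+y$.

*Case 3: $i=k$ and $\rho\hat T_k<x$.* Take $j=m(\hat T_k)<\overline m$. Since the $k$-th test accepts $\hat T_k$, (2.5) gives

$$R_j=D_j+B_j^{\overline m}+y\le\hat T_k+h_k(\hat T_k,x)+y+e_j+e_{\overline m}.$$

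Both $(1+\kappa_k)\hat T_k=(1+\delta)\rho\hat T_k$ and $\hat T_k+\delta\hat T_k^{1/4}x^{3/4}$ are at most $(1+\delta)x$. Hence (5.14) holds.

*Case 4: none of the above.* Then $i<k$ and $\hat T_{i+1}>t+\Delta$, so that $T_{i+1}>t>x$. By (3.10), $y>\kappa_{i+1}t$. Adding $t$ to both sides and using (3.7), we obtain $t<a_{i+1}R$, that is,

$$x<\rho a_iR. \tag{5.15}$$

This forces $i\ge1$. As we are not in Case 1, $\rho\hat T_i<x$. Take $j=m(\hat T_i)<l$.

The $(i+1)$-th test rejects $t$, while the $i$-th test accepts $\hat T_i$. Thus, for some $m>l$,

$$\hat B_l^m>h_{i+1}(t,D_m)\qquad\text{and}\qquad\hat B_j^m\le h_i(\hat T_i,D_m).$$

The second term of the maximum in (3.8) is the same function for both tests, and it increases with its first argument. Subtraction therefore eliminates the index $m$ and gives $\hat B_j^l\le(\kappa_i\hat T_i-\kappa_{i+1}t)_+$. Consequently

$$R_j\le\hat T_i+y+(\kappa_i\hat T_i-\kappa_{i+1}t)_++e_j+e_l .$$

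If the positive part vanishes, (5.14) follows from $\hat T_i+y\le R$. Otherwise, the first three terms add up to

$$(1+\delta)\Big[R+\frac{\hat T_i}{a_i}-\frac t{a_{i+1}}\Big].$$

This is at most $(1+\delta)R$, since by (5.15)

$$\frac{\hat T_i}{a_i}\le\frac x{\rho a_i}\le\frac{x+\delta R}{\rho a_i+\delta}=\frac t{a_{i+1}} .$$

The claim is proved.

### 5.2 Completing the proof

Use (2.6) with $\eta=R^{-1/2}/4$, so that $\mathbb E[\zeta]\le32\sqrt R$. Then (5.14) gives

$$(1-\eta)R_j\le(1+\delta+2\eta)R+\Delta+2\zeta .$$

Between two indices $m<m'$, Mallows' criterion divided by $\varepsilon^2$ increases by $D_{m'}-D_m-\hat B_m^{m'}$. The normalized risk increases by $D_{m'}-D_m-B_m^{m'}$. Hence $R_{\hat m}\le R_j+e_j+e_{\hat m}$, and

$$(1-\eta)R_{\hat m}\le(1+\eta)R_j+2\zeta .$$

Finally, $L_{\hat m}\le(1+\eta)R_{\hat m}+\zeta$. Since $(1+\eta)^2/(1-\eta)^2\le1+8\eta$, these three inequalities give

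$$L_{\hat m}\le(1+8\eta)\big[(1+\delta+2\eta)R+\Delta+2\zeta\big]+5\zeta .$$

It remains to bound $\Delta$. Let $X_i=|\hat T_i^{1/2}-T_i^{1/2}|$. Then $\mathbb E[X_i^2]\le960/\delta^2$ by (3.11), and $\Delta\le\sum_i\big(2X_i\sqrt{R/\delta}+X_i^2\big)$ by (3.10). Thus $\mathbb E[\Delta]\le1022\,k\delta^{-2}\sqrt R$, and (4.13) follows. ∎

## 6 Asymptotic optimality of our estimator

### 6.1 The exact price of replicability

We treat successively families of trigonometric type and of wavelet type. In the lower bounds, the generic set depends on the rule.

**Theorem 6.1** *Assume that $D_{m+1}/D_m\to1$, and let $k\ge1$, $\rho\ge1$.*

1. *At every $s\in\mathcal S$, the rule of Definition 3.1 is $(k,\rho)$-replicable and satisfies $Q(\hat m,s)\le C(k,\rho)$.*
2. *For any rule and generic $s$, if the rule is $(k,\rho)$-replicable at $s$, then $Q(\hat m,s)\ge C(k,\rho)$.*
3. *For any rule and generic $s$, if $L_{\hat m}/R\le C+o_P(1)$ for some $C<C(k,\rho)$, then $A_\rho(\hat m,s)\le1/(k+1)$.*

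Thus the best probability of agreement that can be guaranteed, up to an arbitrarily small relative error, is a step function of the loss one accepts. It equals 1 when $C\ge2$, and $1/k$ when $1+1/k\le C<1+1/(k-1)$.

**Theorem 6.2** *Assume that $D_{m+1}/D_m\to v\in[2,\infty)$, and let $k\ge2$. For each $C>1+v^{1-k}$, some rule is $k$-valued and satisfies $Q(\hat m,s)\le C$ at every $s\in\mathcal S$. For any rule and generic $s$, if the rule is $k$-valued at $s$, then $Q(\hat m,s)\ge1+v^{1-k}$.*

The next corollary answers the question raised in the Introduction.

**Corollary 6.1** *Assume that $D_{m+1}/D_m\to1$. For any rule $\hat m$ and generic $s$, the following statements hold.*

1. *If $Q(\hat m,s)\le1$, then $A_\rho(\hat m,s)=0$ for every $\rho$.*
2. *If $D_{\hat m}/D_J\to1$ in probability for some deterministic index $J=J(s,\varepsilon)$, then $\limsup_{\varepsilon\to0}R_J/R\ge2$.*

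The first statement applies to Birgé's efficient rule. The second shows that no procedure estimates the optimal dimension consistently at a generic signal.

### 6.2 A nonasymptotic lower bound

Fix indices $m_0<m_1<\cdots<m_k$ and write $d_i=D_{m_i}$. Partition the indices into the blocks

$$I_0=[1,m_1),\qquad I_i=[m_i,m_{i+1})\quad(0<i<k),\qquad I_k=[m_k,\infty).$$

Let $\Sigma$ be the simplex of probability vectors $b=(b_0,\dots,b_k)$. Given $s_0\in S_{m_0}$ and $\Lambda>0$, define

$$s_b=s_0+\varepsilon\sum_{i=1}^k\sqrt{\Lambda b_i}\ \varphi_{d_i},\qquad b\in\Sigma. \tag{6.16}$$

**Proposition 6.1** *Let $\delta>0$ satisfy $d_i-d_{i-1}\ge\delta d_k$ for $1\le i\le k$, and let $\Lambda=(1+\delta)d_k$. Set*

$$G_i=\{m\in I_i\mid D_m<d_i+\delta d_k\},\qquad 0\le i\le k.$$

*Let $w:[1,\infty)\to[0,1]$ be continuous and vanish on $[1+\delta,\infty)$. For any rule and any $\varepsilon$, there is $b\in\Sigma$ such that, at $s=s_b$,*

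$$(k+1)\min_i\mathbb P[\hat m\in G_i]\ge\mathbb E\big[w(R_{\hat m}/R)\big].$$

**Proof** At $s=s_b$ we have $R\le R_{m_k}=d_k$. Put

$$p_i(b)=\mathbb E\big[w(R_{\hat m}/R)\,\mathbb 1_{\{\hat m\in I_i\}}\big].$$

An index $m\in I_i\setminus G_i$ has the same bias as $m_i$, so $R_m\ge R_{m_i}+\delta d_k\ge(1+\delta)R$. Only the finite set $G_i$ therefore contributes to $p_i$. It follows that $p_i$ is continuous and that $p_i\le\mathbb P[\hat m\in G_i]$.

Suppose that $b_i=0$ for some $i\ge1$. Every $m\in I_i$ then has the same bias as $m_{i-1}$, so $R_m\ge R_{m_{i-1}}+\delta d_k\ge(1+\delta)R$. If instead $b_0=0$, every $m\in I_0$ satisfies $R_m\ge\Lambda\ge(1+\delta)R$.

Thus $p_i(b)=0$ whenever $b_i=0$. By Lemma 9.3, all the $p_i$ are equal at some point of $\Sigma$. Their sum is $\mathbb E[w(R_{\hat m}/R)]$, which gives the result. ∎

We now pass to fixed signals. Call $(k,\rho,\delta)$ *admissible* if, for every $m_0$, one can choose $m_1,\dots,m_k$ such that

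$$d_i\ge\rho\,(d_{i-1}+\delta d_k)\quad\text{for }1\le i\le k .$$

The sets $G_i$ are then *$\rho$-separated*, meaning that $D_{m'}>\rho D_m$ whenever $m\in G_i$, $m'\in G_{i'}$ and $i<i'$.

Let $\Pi_{k,\rho}(s,\varepsilon)$ be the supremum of $\min_i\mathbb P[\hat m\in G_i]$ over all $\rho$-separated families of $k+1$ sets of indices. It is lower semicontinuous in $s$. The function $\mathbb E[w(R_{\hat m}/R)]$ is continuous in $s$, being locally a finite sum of continuous terms.

We can therefore apply Lemma 9.4 to $\Phi=(k+1)\Pi_{k,\rho}-\mathbb E[w(R_{\hat m}/R)]$, its hypothesis being provided by Proposition 6.1. For each admissible triple and each $w$ as above, we get

$$(k+1)\limsup_{\varepsilon\to0}\Pi_{k,\rho}(s,\varepsilon)\ \ge\ \liminf_{\varepsilon\to0}\mathbb E\big[w(R_{\hat m}/R)\big]\quad\text{for generic } s. \tag{6.17}$$

We shall use only countably many instances of (6.17), so they hold simultaneously for generic $s$.

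### 6.3 Proofs of the asymptotic results

**Proof of Theorem 6.1** Let $s\in\mathcal S$ and fix $t\ge D_1$. For some $m>m(t)$, $B_{m(t)}^m\to\infty$ as $\varepsilon\to0$, so the noiseless tests eventually reject $t$. Hence $T_i\to\infty$, and (3.11) gives $\hat T_i/T_i\to1$ in probability. Since $D_{m(t)}\sim t$ as $t\to\infty$, our rule is $(k,\rho)$-replicable. Together with Theorem 4.1, this proves the first statement.

Next, $(k,\rho,\delta)$ is admissible whenever $1+\delta<C(k,\rho)$. Indeed, let $\delta'=C(k,\rho)-1>\delta$, $\alpha_0=0$ and $\alpha_i=\rho(\alpha_{i-1}+\delta')$, so that $\alpha_k=1$. It suffices to take $m_i=m(\alpha_iN)$ for $1\le i\le k$, with $N$ large.

For the second statement, take rational numbers $\rho'>\rho$ and $\delta>0$ such that $1+\delta<C(k,\rho')$. Let $w(u)=(1+\delta-u)_+/\delta$, and choose $\tau>1$ with $\tau^2\rho\le\rho'$. Suppose that the rule is $(k,\rho)$-replicable at $s$.

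Each of the $k$ intervals of Definition 2.1 contains dimensions from at most one set of a $\rho'$-separated family. One of the $k+1$ sets therefore avoids all these intervals, and $\Pi_{k,\rho'}\to0$. By (6.17), $\liminf\mathbb E[w(R_{\hat m}/R)]=0$. Since $u\ge1+\delta-\delta w(u)$, we obtain $Q(\hat m,s)\ge1+\delta$. This bound can be made arbitrarily close to $C(k,\rho)$.

For the third statement, take rational numbers $C'$ and $\delta$ such that $C\vee1<C'<1+\delta<C(k,\rho)$. Let $w$ equal 1 on $[1,C']$, vanish on $[1+\delta,\infty)$ and be linear in between. Then $\mathbb E[w(R_{\hat m}/R)]\to1$, so (6.17) gives $\limsup\Pi_{k,\rho}\ge1/(k+1)$.

Two repetitions falling in different sets of a $\rho$-separated family disagree by a factor larger than $\rho$. The probability of agreement is therefore at most $1-k(k+1)\Pi_{k,\rho}^2$, and $A_\rho\le1/(k+1)$. ∎

**Proof of Theorem 6.2** Use Definition 3.1 with the parameters $(1,\rho)$, where $1\le\rho<v^{k-1}$ and $1+1/\rho\le C$. Theorem 4.1 gives $Q\le C$. Choose $\tau>1$ with $\tau^2\rho<v^{k-1}$. As before, $T_1\to\infty$, and with probability tending to one,

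$$m(T_1/\tau)\le\hat m\le m(\tau\rho T_1).$$

For small $\varepsilon$, the interval $(T_1/\tau,\tau\rho T_1]$ contains at most $k-1$ of the dimensions $D_m$. The rule is therefore $k$-valued.

Conversely, $(k,1,\delta)$ is admissible for every $\delta<v^{1-k}$. To see this, take $m_i=N+i$ for $1\le i\le k$ and let $N\to\infty$. Then

$$\frac{d_1-d_0}{d_k}\to v^{1-k},\qquad \frac{d_i-d_{i-1}}{d_k}\to(v-1)v^{i-1-k}\ge v^{1-k}\quad(i\ge2).$$

A $k$-valued rule satisfies $\Pi_{k,1}\to0$. We conclude as for the second statement of Theorem 6.1. ∎

**Proof of Corollary 6.1** If $Q\le1$, then $R_{\hat m}/R\to1$ in probability, because $R_{\hat m}\ge R$. The third statement of Theorem 6.1, applied for all integers $k$ and $\rho$, gives the first assertion.

For the second, consider the rules $\hat m_\tau=m(\tau D_{\hat m})$ for rational $\tau>1$. With probability tending to one, $D_J\le D_{\hat m_\tau}\le\tau^2D_J$, and hence $R_{\hat m_\tau}\le\tau^2R_J$. In particular $A_{\tau^2}(\hat m_\tau,s)=1$. The third statement of Theorem 6.1, with $k=1$ and $\rho=\tau^2$, then forces $\tau^2\limsup R_J/R\ge1+\tau^{-2}$. Let $\tau\downarrow1$. ∎

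## 7 The case of penalization

A *penalized rule* selects the smallest minimizer of $\operatorname{pen}_\varepsilon(m)-\|\hat s_m\|^2$, which is assumed to exist a.s. The real numbers $\operatorname{pen}_\varepsilon(m)$ are deterministic and otherwise arbitrary. One might hope to make such a rule replicable by accepting a large constant in (1.2). This is impossible, whatever the sequence $(D_m)$.

**Theorem 7.1** *Let $\hat m$ be a penalized rule satisfying (1.2) for some finite $C$. For generic $s$, $A_\rho(\hat m,s)=0$ for every $\rho$. In particular, there is no pair $(k,\rho)$ for which the rule is $(k,\rho)$-replicable at $s$.*

**Proof** By (1.2), (2.5) and (2.6) with $\eta=1/2$, we have $\mathbb E[R_{\hat m}]\le(2C+32)R$. Fix integers $k,\rho\ge1$ and put $K=(2C+32)k^2$. Markov's inequality gives

$$\mathbb P[R_{\hat m}\ge KR]\le k^{-2}\quad\text{for all } s\text{ and }\varepsilon. \tag{7.18}$$

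Let $\Gamma(m)=\operatorname{pen}_\varepsilon(m)-\varepsilon^2\sum_{i\le D_m}Z_i^2$ be the criterion computed from the noise alone. If $B_j^m=0$, the actual criterion and $\Gamma$ differ by a constant on the range of indices $[j,m]$.

Let $\Omega_l$ be the event that $\Gamma$ has a smallest minimizer $\mu_l$ on $[l,\infty)$ and that $D_{\mu_l}<KD_l$. This event depends only on the noise. To bound its probability, take $s=\varepsilon\sqrt{KD_l}\,\varphi_{D_l}$, for which $R\le D_l$. If $R_{\hat m}<KD_l$, then $\hat m\ge l$, so $\hat m=\mu_l$ and $\Omega_l$ occurs. By (7.18), $\mathbb P[\Omega_l]\ge1-k^{-2}$.

Now let $s_0\in S_{m_0}$. With the notation of Section 6.2, choose the indices so that $d_{i+1}\ge\rho Kd_i$, and consider the signals (6.16) with $\Lambda=Kd_k$. These choices do not depend on $\varepsilon$. The event $\Omega=\bigcap_{0\le i<k}\Omega_{m_i}$ has probability at least $1-1/k$. On $\Omega$ we have $\mu_{m_i}\in I_i$ for $i<k$, and the following two facts hold.

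* If $\hat m\in I_i$ with $i<k$, then $\hat m\le\mu_{m_i}$, and hence $\rho D_{\hat m}<d_{i+1}$.
* If $b_i=0$ with $i\ge1$, then $\hat m\notin I_i$. Indeed, $\mu_{m_{i-1}}$ is smaller than every index of $I_i$ and has a criterion at least as small.

Moreover, if $b_0=0$, then $R_m\ge Kd_k\ge KR$ on $I_0$, so that $\mathbb P[\hat m\in I_0]\le k^{-2}$ by (7.18).

The continuous functions $p_i(b)=(\mathbb P[\hat m\in I_i]-1/k)_+$ therefore vanish when $b_i=0$. By Lemma 9.3 they are all equal at some $b$. Their sum is at most 1, so at this point $\mathbb P[\hat m\in I_i]\le2/k$ for every $i$.

By the first fact, two repetitions agreeing within a factor $\rho$ lie in the same block, unless $\Omega$ fails for one of them. At $s_b$, they therefore agree with probability at most $2/k+2/k$. Applying Lemma 9.4 to

$$\Phi(s,\varepsilon)=4/k-\mathbb P\big[\rho^{-1}\le D_{\hat m}/D_{\hat m'}\le\rho\big]$$

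gives $A_\rho(\hat m,s)\le4/k$ for generic $s$. We conclude by intersecting over all $k$ and $\rho$. ∎

## 8 Conclusion

Lepski's method and penalization achieve the same risk bounds for nested projection estimators, but only the first can make the selected dimension replicable. A penalty ranks two models using only the coefficients which lie between them, and this is what drives the proof of Theorem 7.1. A Lepski threshold may instead increase with the smaller dimension. The selected index then moves gradually from one local minimum of the risk to the next, and the constant (1.4) is the cost of this passage.

The lower bounds concern generic signals along sequences of noise levels, and particular signals may behave well. For instance, if $D_m=m$ and the coefficients decay exactly like a power, the risk has a well-separated minimum and every efficient rule is replicable.

Smoothness alone, however, does not help. The perturbations (6.16) are of order $\varepsilon$ in a fixed finite-dimensional space. All our generic statements therefore remain true, with the same proofs, in any Fréchet space which is continuously embedded in $\mathbb L_2([0,1])$ and contains $\bigcup_mS_m$ as a dense subset. For the trigonometric basis this includes the periodic Sobolev spaces and the space of periodic $C^\infty$ functions.

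## 9 Appendix

The first two lemmas are standard. Lemma 9.1 is a maximal form of the Laplace transform bound behind Lemma 8.1 of Birgé (2001). Bounds like Lemma 9.2 are classical in the study of ordered smoothers (Kneip, 1994).

**Lemma 9.1** *For $|\lambda|\le1/4$ and $j\le m$, let*

$$X_j^m=\lambda(\hat B_j^m-B_j^m)-2\lambda^2(D_m-D_j+2B_j^m).$$

*For $z>0$, $\mathbb P[\sup_{m\ge j}X_j^m\ge z]\le e^{-z}$ for each $j$, and $\mathbb P[\max_{j\le m}X_j^m\ge z]\le e^{-z}$ for each $m$.*

**Proof** For a standard normal variable $Z$ and $\theta\in\mathbb R$,

$$\log\mathbb E\Big[e^{\lambda((\theta+Z)^2-1-\theta^2)}\Big]=-\frac{\log(1-2\lambda)}2-\lambda+\frac{2\lambda^2\theta^2}{1-2\lambda}\le2\lambda^2(1+2\theta^2). \tag{9.19}$$

Thus $\exp X_j^m$ is a product of independent factors with means at most 1. It is a nonnegative supermartingale started at 1, both when $m$ increases and when $j$ decreases. The maximal inequality for such supermartingales gives the result. ∎

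**Lemma 9.2** *For $0<\eta\le1/2$, there is a random variable $\zeta\ge0$ satisfying (2.6).*

**Proof** Let $\lambda=\eta/2$. Consider the positive parts of the four variables

$$\sup_m\Big[\pm\sum_{i\le D_m}(Z_i^2-1)-\eta D_m\Big],\qquad \sup_m\Big[\pm2\sum_{i>D_m}\theta_iZ_i-\eta B_m^\infty\Big].$$

Each exceeds $z>0$ with probability at most $e^{-\lambda z}$. For the first two, use (9.19) with $\theta=0$ and the maximal inequality. For the last two, note that the sums $\sum_{i>D_m}\theta_iZ_i$ are jointly distributed as a Brownian motion $\mathcal B$ at the times $B_m^\infty$, and use the martingales $\exp(\pm2\lambda\mathcal B_u-2\lambda^2u)$. Each variable thus has mean at most $2/\eta$, and we take $\zeta$ to be their sum. ∎

**Lemma 9.3** *Let $p_0,\dots,p_k$ be continuous nonnegative functions on $\Sigma$ such that $p_i(b)=0$ whenever $b_i=0$. Then they are all equal at some point.*

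**Proof** We use the theorem of Knaster, Kuratowski and Mazurkiewicz (1929). It states that closed sets $F_0,\dots,F_k\subset\Sigma$ have a common point if each $b\in\Sigma$ belongs to some $F_i$ with $b_i>0$. The sets $F_i=\{p_i=\max_lp_l\}$ satisfy this condition. ∎

**Lemma 9.4** *Let $\Phi(s,\varepsilon)$ be lower semicontinuous in $s$. Assume that, for each $s_0\in\bigcup_mS_m$, there are signals $s_\varepsilon$ tending to $s_0$ as $\varepsilon\to0$ such that $\Phi(s_\varepsilon,\varepsilon)\ge0$. Then $\limsup_{\varepsilon\to0}\Phi(s,\varepsilon)\ge0$ for generic $s$.*

**Proof** The set $O_n=\bigcup_{\varepsilon<1/n}\{s\mid\Phi(s,\varepsilon)>-1/n\}$ is open. Its closure contains $\bigcup_mS_m$, so it is dense. The conclusion holds on $\bigcap_nO_n$. ∎
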